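\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{enumerate}

\newtheorem{Thm}{Theorem}
\newtheorem{Pro}[Thm]{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{\bf{Remark}}

\makeatletter
\def\blfootnote{\xdef\@thefnmark{}\@footnotetext}
\makeatother

\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\title{Non-constant finite-window functions of long-range dependent\\ fractional Gaussian noise mix at best polynomially}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformation can weaken the dependence of a long-range dependent Gaussian process. By how much? Take fractional Gaussian noise, or an invertible Gaussian FARIMA process, with Hurst index $1/2<H<1$. Apply to it any measurable function of $w\ge 2$ consecutive values which is not almost surely constant. We show that the output is never i.i.d., never finitely dependent and never strong mixing at a geometric rate. The best possible decay exponent of its strong mixing coefficients is exactly $4w-4H-1$, and a binary function attains it. The lower bound comes from a classification. Whatever the Hermite rank, the slowest covariances among bounded local functions of the output decay like those of the $j$-th difference of the Gaussian process, or like those of the square of that difference, for some $0\le j<w$.
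\end{abstract}
\blfootnote{\textbf{2020 AMS Classification: 60G10, 60G15, 60G22}}

\section*{}
Throughout, $\{Z_i\}$ is a stationary Gaussian sequence with mean $0$, variance $1$ and covariance $\gamma(n)$. Fix $1/2<H<1$, put $D=2-2H\in(0,1)$, and write $\Delta Z_i=Z_{i+1}-Z_i$. We assume that $\{Z_i\}$ is long-range dependent (LRD) in the following smooth sense: for some $b>0$ and every integer $r\ge0$,
\begin{equation}\label{eq:LRD}
\Delta^r\gamma(n)\sim b\,\frac{d^r}{dn^r}\,n^{-D},\qquad n\to\infty .
\end{equation}
Fractional Gaussian noise and the invertible FARIMA processes with memory parameter $H-1/2$ satisfy (\ref{eq:LRD}). Their spectral densities are also bounded away from zero. By a \emph{window-$w$ process} we mean
\[
X_i=G(Z_i,\ldots,Z_{i+w-1}),
\]
where $G$ is measurable and $X_0$ is not almost surely constant. Nothing else is required of $G$.

The covariances of $\{X_i\}$ can be made to decay faster than any given power by taking $G$ of high Hermite rank, and the central limit theorem of \citet{BM} then applies. But covariances say little about mixing.\footnote{Let $B$ and $B'$ range over $\sigma(X_i,i\le0)$ and $\sigma(X_i,i\ge n)$. The strong mixing coefficient is $\alpha(n)=\sup|\Prob(B\cap B')-\Prob(B)\Prob(B')|$. We write $\beta(n)$ for the total variation distance, and $I(n)$ for the Kullback--Leibler divergence, between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge n}$ and the product of their laws. Thus $I(n)$ is the mutual information, and $\alpha(n)\le\beta(n)\le I(n)^{1/2}$. The process is $\psi$-mixing if $\sup|\Prob(B\cap B')/(\Prob(B)\Prob(B'))-1|\to0$. See \citet{Bradley}.}
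\citet{BT16} proved that a short-range dependent polynomial of $Z_i$ fails to be strong mixing when some polynomial of it is LRD. Linear filters do not help: for fractional Gaussian noise, no difference $\{\Delta^jZ_i\}$ is strong mixing, by the theorem of \citet{HS}. The statistical consequences of the instability of ranks under transformations are discussed in \citet{BT18}.

The note \cite{BT16} ends with the converse problem: which weakly dependent processes are subordinated to an LRD Gaussian one? It observes that an i.i.d.\ sequence cannot be obtained with $w=1$, since the covariances at large lags do not vanish. That argument breaks down for $w\ge2$, where different Hermite components contribute with opposite signs. For example, when $H=2/3$, the covariances of $\Delta Z_i$ and of the Hermite polynomial $H_4(Z_i)$ are asymptotic to $-\frac{10}{9}bn^{-8/3}$ and $24b^4n^{-8/3}$. These terms cancel in $\Delta Z_i+cH_4(Z_i)$ for a suitable $c$. Could a well-chosen $G$ cancel all the dependence? If it cannot, how close can it come? Our main result answers both questions.

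\begin{Thm}\label{Thm:rate}
Assume (\ref{eq:LRD}). Let $w\ge2$ and $\theta=4w-4H-1$.
\begin{enumerate}[(a)]
\item For every window-$w$ process and every $\epsilon>0$, there is $c>0$ such that
\[
\alpha(n)\ge c\,n^{-\theta-\epsilon},\qquad I(n)\ge c\,n^{-2\theta},\qquad n\ge1.
\]
\item Suppose also that the spectral density of $\{Z_i\}$ is bounded away from zero. Then there is a $\psi$-mixing window-$w$ process with values $\pm1$ such that
\[
\alpha(n)\le\beta(n)\le C\,n^{-\theta},\qquad I(n)\le C\,n^{-2\theta},\qquad n\ge1.
\]
\end{enumerate}
\end{Thm}

\begin{Rem}
A window-$1$ process is also a window-$2$ process. So under (\ref{eq:LRD}), no non-constant process which is i.i.d., finitely dependent or geometrically strong mixing has the law of a finite-window function of $\{Z_i\}$. Part (b) shows that polynomial mixing is available for every $H$, however close to $1$. Each coordinate added to the window gains exactly four powers of $n$.
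\end{Rem}

The exponent $\theta$ does not involve the Hermite rank of $G$. The next theorem explains why. Let $T$ denote the shift, and let $\cA$ be the algebra of bounded measurable functions of finitely many $X_i$, $i\ge0$.

\begin{Thm}\label{Thm:class}
Assume (\ref{eq:LRD}), and let $\{X_i\}$ be a window-$w$ process, $w\ge1$. There are $\kappa\in\{1,2\}$, $j\in\{0,\ldots,w-1\}$ and a non-zero linear functional $\ell$ on $\cA$ such that, with $A=\kappa(D+2j)$,
\begin{equation}\label{eq:class}
\Cov[F,F'\circ T^n]=\ell(F)\ell(F')\,\Cov[\Delta^jZ_0,\Delta^jZ_n]^{\kappa}+o(n^{-A})
\end{equation}
for all $F,F'\in\cA$.
\end{Thm}

\begin{Rem}
The power of the covariance in (\ref{eq:class}) has exact order $n^{-A}$. The $2w$ pairs $(\kappa,j)$ give different values of $A$. They all occur, for $X_i=\Delta^jZ_i$ and $X_i=|\Delta^jZ_i|$. For one Gaussian variable, composition with a second function can always lower the rank of a polynomial to $1$ or $2$ (\citet{CM}), but this is false for general functions (\citet{DPLB}). Theorem \ref{Thm:class} covers all functions because $\cA$ contains products over several times.
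\end{Rem}

To prove Theorem \ref{Thm:class}, we multiply many distant copies of one function and measure the response of the product to a small polynomial trend. The response is a sum over graphs. Because $D$ is not an integer, one graph can be isolated from all the others, and this rules out cancellation. The weights used below are, up to a factor $2$, the scaling dimensions of statistical physics.

Let $F$ be a function of $Z_0,\ldots,Z_{m-1}$ of at most polynomial growth. For $u=(u_0,u_1,\ldots)$, set
\[
\widehat F(u)=\E F(Z+h_u),\qquad h_u(i)=\sum_{r\ge0}u_r\binom ir,\quad i\ge 0,
\]
so that $\Delta^rh_u(0)=u_r$. Since $\gamma(n)\to0$, the vector $(Z_0,\ldots,Z_{m-1})$ is non-degenerate. Hence $\widehat F$ is an entire function of $u_0,\ldots,u_{m-1}$, and it is constant only if $F$ is almost surely constant.

Give $u_r$ the \emph{weight} $D+2r$, and give a monomial the sum of the weights of its factors. Only finitely many monomials lie below a given weight. For non-constant $F$, we use the following notation.
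\begin{itemize}
\item $A(F)$ is the least weight of a non-constant monomial in the Taylor series of $\widehat F$, and $P_F$ is the sum of the terms of that weight.
\item $k(F)$ is the degree of $P_F$, and $O_F$ is the sum of the terms of $P_F$ of that degree.
\item $j(F)$ is the least $r$ such that $u_r$ occurs in $O_F$.
\end{itemize}
Thus $A(F)\ge k(F)(D+2j(F))$. Let $A$ be the minimum of $A(F)$ over all non-constant $F\in\cA$. We shall see that this is the $A$ of Theorem \ref{Thm:class}.

Let $V$ be a finite set. Attach to each $v\in V$ a copy $u^v$ of the variables $u$ and a real position $x_v$, the positions being distinct. For $v\ne v'$, define
\[
\cD_{vv'}=b\sum_{r,r'\ge0}\Big(\partial_{x_v}^{r}\partial_{x_{v'}}^{r'}|x_v-x_{v'}|^{-D}\Big)\frac{\partial^2}{\partial u^v_r\,\partial u^{v'}_{r'}} .
\]
The coefficient in parentheses is a non-zero multiple of $|x_v-x_{v'}|^{-D}(x_v-x_{v'})^{-r-r'}$.

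\begin{Pro}\label{Pro:limit}
Let $F_v$, $v\in V$, be centered non-constant functions as above, and let the $x_v$ be distinct non-negative integers. Let $\varphi$ be a polynomial and $\varphi_M(i)=M^{-D/2}\varphi(i/M)$. As the integer $M$ tends to infinity,
\begin{equation}\label{eq:limit}
M^{\frac12\sum_vA(F_v)}\;\E\prod_{v}F_v\big(T^{Mx_v}(Z+t\varphi_M)\big)\longrightarrow
\exp\Big(\sum_{\{v,v'\}}\cD_{vv'}\Big)\prod_vP_{F_v}(u^v)\bigg|_{u^v_r=t\varphi^{(r)}(x_v)} .
\end{equation}
Both sides are entire in $t$, and the convergence is uniform for complex $|t|\le1$.
\end{Pro}

\begin{proof}
Choose $m$ large enough for all the $F_v$. The factor indexed by $v$ is a function of the differences of orders $0,\ldots,m-1$ of $Z+t\varphi_M$ at time $Mx_v$. These form a Gaussian vector with a fixed non-singular covariance matrix. Denote its mean by $u^v$, and denote the cross-covariance matrices of these vectors by $C^{vv'}$. The expectation in (\ref{eq:limit}) is a function $\Psi(u,C)$. It is analytic near the origin, as one sees by writing it as an integral against the Gaussian density. Moreover,
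\[
\Psi(u,0)=\prod_v\widehat F_v(u^v),\qquad
\frac{\partial\Psi}{\partial C^{vv'}_{rr'}}=\frac{\partial^2\Psi}{\partial u^v_r\,\partial u^{v'}_{r'}} .
\]
Its Taylor series is therefore $\exp\big(\sum C^{vv'}_{rr'}\,\partial^2/\partial u^v_r\partial u^{v'}_{r'}\big)\prod_v\widehat F_v(u^v)$. By (\ref{eq:LRD}),
\[
u^v_r=tM^{-D/2-r}\big(\varphi^{(r)}(x_v)+o(1)\big),\qquad
C^{vv'}_{rr'}\sim bM^{-D-r-r'}\,\partial_{x_v}^{r}\partial_{x_{v'}}^{r'}|x_v-x_{v'}|^{-D}.
\]
So each factor $u^v_r$ of a monomial contributes $M^{-(D+2r)/2}$, whether it is differentiated or evaluated. The terms of lowest order in $1/M$ are exactly those which come from $\prod_vP_{F_v}$. The series converges absolutely in a polydisc and its set of orders is discrete, so the remaining terms are negligible.
\end{proof}

\begin{Pro}\label{Pro:graph}
Let $F_v\in\cA$, $v\in V$, be centered and non-constant. Let $V_0$ be a non-empty subset of $V$ with $j(F_v)=j$ for all $v\in V_0$. Let $\cG$ be a simple graph on $V$ in which $v$ has degree $k(F_v)-1$ if $v\in V_0$, and degree $k(F_v)$ otherwise. If the number
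\[
\Theta(x)=\prod_{\{v,v'\}\in\cG}\cD_{vv'}\ \prod_{v\in V_0}\frac{\partial}{\partial u^v_j}\ \prod_{v\in V}O_{F_v}(u^v)
\]
is non-zero for some distinct real $x_v$, then $A\le|V_0|(D+2j)$.
\end{Pro}

\begin{proof}
Write $\nu=|V_0|$ and suppose that $A>\nu(D+2j)$. Then for $F\in\cA$, the series $\widehat F$ contains no monomial of degree $\nu$ in $u_0,\ldots,u_j$. So if $h$ is a polynomial of degree $j$, the coefficient of $t^\nu$ in $\E F(Z+th)$ vanishes.

Take $\varphi(x)=x^j/j!$ and $F=\prod_vF_v\circ T^{Mx_v}\in\cA$. By Proposition \ref{Pro:limit}, the coefficient $\Phi(x)$ of $t^\nu$ on the right of (\ref{eq:limit}) vanishes whenever the $x_v$ are distinct positive integers. The function $\Phi$ is homogeneous, of degree $\frac12\big(\nu(D+2j)-\sum_vA(F_v)\big)$. It therefore vanishes at distinct positive rationals and, by continuity, at distinct positive reals.

Fix an ordering of the $x_v$ and expand the exponential. We obtain a finite sum
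\begin{equation}\label{eq:mono}
0=\Phi(x)=\sum_{\mathbf n}R_{\mathbf n}(x)\prod_{x_v<x_{v'}}(x_{v'}-x_v)^{-Dn_{vv'}} ,
\end{equation}
where $n_{vv'}$ is the power of $\cD_{vv'}$, and $R_{\mathbf n}$ is a rational function with poles only on the hyperplanes $x_v=x_{v'}$. Continue (\ref{eq:mono}) analytically in the complement of these hyperplanes in $\mathbb C^V$. A loop which winds once around $\{x_v=x_{v'}\}$, and around no other hyperplane, multiplies the term indexed by $\mathbf n$ by $\exp(-2\pi\mathrm iDn_{vv'})$. Joint eigenvectors with different eigenvalues are linearly independent. Hence (\ref{eq:mono}) remains true when the sum is restricted to those $\mathbf n$ for which all the numbers $Dn_{vv'}$ have prescribed values modulo $1$.

Prescribe the value $D$ on the edges of $\cG$, and $0$ on the other pairs. Since $D$ is not an integer, this forces $n_{vv'}\ge1$ on every edge of $\cG$. On the other hand, counting degrees shows that a non-zero term satisfies
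\[
2\sum_{\{v,v'\}}n_{vv'}+\nu\le\sum_vk(F_v)=2|\cG|+\nu ,
\]
where $|\cG|$ is the number of edges. So $\mathbf n$ is the indicator of $\cG$, and only the parts $O_{F_v}$ contribute. After the edge operators have been applied, a linear form in the variables $u^v_r$, $r\ge j$, remains at each $v\in V_0$. As $\varphi^{(j)}=1$ and $\varphi^{(r)}=0$ for $r>j$, the restricted sum equals $\Theta(x)$. Thus $\Theta$ vanishes at all distinct positive $x_v$. It is translation invariant, so this contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:class}]
We first show that for non-constant $F\in\cA$,
\begin{equation}\label{eq:cube}
k(F)\ge2\quad\Longrightarrow\quad A\le2\big(D+2j(F)\big).
\end{equation}
Write $k=k(F)$ and $j=j(F)$. Place $F-\E F$ at each vertex of the cube $V=\{0,1\}^k$. Let $\cG$ consist of the edges of the cube, except for one edge in the first direction, and let $V_0$ be the two ends of the missing edge. Take $x_v=\sum_{s=1}^kv_s\lambda_s$ with generic $\lambda_s>0$. An edge in direction $s$ then has length $\lambda_s$.

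Call a tuple $(r_1,\ldots,r_k)$ \emph{allowed} if $\partial^kO_F/\partial u_{r_1}\cdots\partial u_{r_k}\ne0$. Then $\Theta$ is a sum over the assignments of an allowed tuple $\mathbf r(v)$ to each vertex, with $r_1(v)=j$ on $V_0$. Here $r_s(v)$ is the index differentiated in direction $s$. Apart from a factor common to all assignments, each contributes a non-zero constant times
\[
\prod_{s=1}^k\lambda_s^{-\sum_vr_s(v)} .
\]
Let $\mathbf r^*$ be the lexicographically smallest allowed tuple. The set of allowed tuples is invariant under permutations, so $r_1^*=j$. The sum $\sum_v\mathbf r(v)$ equals $2^k\mathbf r^*$ only when $\mathbf r(v)=\mathbf r^*$ for every $v$. This term cannot be cancelled, and so $\Theta\ne0$ for generic $\lambda$. Proposition \ref{Pro:graph} gives (\ref{eq:cube}).

Now let $F\in\cA$ satisfy $A(F)=A$, and put $j=j(F)$. If $k(F)=1$, then $P_F$ is a multiple of $u_j$. If $k(F)\ge2$, then
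\[
k(F)(D+2j)\le A\le2(D+2j).
\]
Hence $k(F)=2$ and $O_F$ is a multiple of $u_j^2$. No $u_r$ has the same weight as $u_j^2$, because $D$ is not an integer, so $P_F=O_F$. In both cases, $P_F$ is a multiple of $u_j^\kappa$ with $\kappa\in\{1,2\}$, and $A=\kappa(D+2j)$. The number $A$ determines $(\kappa,j)$, so the pair is the same for all such $F$.

Let $\ell(F)$ be $\sqrt{\kappa!}$ times the coefficient of $u_j^\kappa$ in $\widehat F$. Proposition \ref{Pro:limit}, with two vertices and $t=0$, gives (\ref{eq:class}).

It remains to prove that $j\le w-1$. Choose a centered, bounded, non-constant function $f$ of $X_0$. Then $\widehat f$ involves only $u_0,\ldots,u_{w-1}$, so $j(f)\le w-1$. We have $A\le2(D+2j(f))$, by (\ref{eq:cube}) if $k(f)\ge2$ and trivially if $k(f)=1$. This settles the case $\kappa=2$.

If $\kappa=1$, let $\cG$ be a star with $f$ at its center and $k(f)-1$ leaves. At each leaf, place a centered $F\in\cA$ with $P_F=u_j$. Let $V_0$ consist of the center, and put the leaves to its right. The terms of $\Theta$ correspond to the tuples allowed for $f$ whose first entry is $j(f)$. Different tuples give different products of powers of the edge lengths, so $\Theta$ is not identically zero. Proposition \ref{Pro:graph} yields $D+2j\le D+2j(f)$.
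\end{proof}

We now pass from covariances to mixing coefficients. Write $\langle n\rangle=1+|n|$.

\begin{Pro}\label{Pro:lower}
In the setting of Theorem \ref{Thm:class}, let $\varrho_n$ be $1$ if $A<1$, $1/\log\langle n\rangle$ if $A=1$, and $n^{1-A}$ if $A>1$. For every $\epsilon>0$, there is $c>0$ such that $\alpha(n)\ge c\varrho_n^{1+\epsilon}$ and $I(n)\ge c\varrho_n^2$ for all $n\ge1$.
\end{Pro}

Since $A\le2(D+2w-2)=\theta+1$, this proposition contains Theorem \ref{Thm:rate}(a).

\begin{proof}
Take a centered $F\in\cA$ with $\ell(F)\ne0$. Put $S_n=\sum_{i=1}^nF\circ T^i$ and $s_n^2=\sum_{i,i'=1}^n\langle i-i'\rangle^{-A}$. Note that $n^{2-A}/s_n^2$ has exact order $\varrho_n$. We claim that for every $q\ge2$,
\begin{equation}\label{eq:moment}
\|S_n\|_q\le C_q\,s_n .
\end{equation}
Fix an integer $K>1/D$ and write $F=F_1+\cdots+F_{K-1}+R$, where $F_k$ is the projection of $F$ on the $k$-th Wiener chaos. The function $\widehat F_k$ is the part of $\widehat F$ of degree $k$. So $F_k=0$ or $A(F_k)\ge A$, and Proposition \ref{Pro:limit} shows that the covariances of $F_k$ are $O(n^{-A})$. All $L^q$ norms are equivalent on a fixed chaos (\citet{Janson}, Theorem 5.10). This gives (\ref{eq:moment}) for $F_k$.

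For $R$ we use the argument of \citet{NN}. Let $\nabla$ be the Malliavin derivative, $\delta$ its adjoint, and $L=-\delta\nabla$. The variable $R$ has all moments and no chaos component of order below $K$. Hence $R=\delta^KU$ with $U=(-\nabla L^{-1})^KR$. Meyer's inequalities (\citet{Nualart}, Section 1.5) give $\nabla^rU\in L^q$ for $r\le K$, and
\[
\Big\|\sum_{i=1}^nR\circ T^i\Big\|_q\le C_q\sum_{r=0}^K\Big\|\sum_{i=1}^n\nabla^rU_i\Big\|_q ,
\]
where $U_i$ is the shift of $U$ by $i$. Let $W$ be the span of the finitely many $Z_i$ on which $F$ depends. Then $\nabla^rU$ takes values in $W^{\otimes(K+r)}$, and the correlations between $W$ and its shift by $i$ are $O(\langle i\rangle^{-D})$. Expand the squared Hilbert norm and apply Minkowski's inequality in $L^{q/2}$. The square of each term on the right is then at most $C_q\sum_{i,i'}\langle i-i'\rangle^{-KD}=O(n)$. This proves (\ref{eq:moment}).

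Let $S_n'=S_n\circ T^{3n}$. For large $n$, the variables $S_n$ and $S_n'$ depend on stretches of $\{X_i\}$ at distance at least $n$. By (\ref{eq:class}), $|\Cov[S_n,S_n']|\ge cn^{2-A}$. The inequality of \citet{Davydov} states that
\[
|\Cov[S_n,S_n']|\le C\alpha(n)^{1-2/q}\|S_n\|_q\|S_n'\|_q ,
\]
and taking $q$ large gives the bound on $\alpha(n)$.

Next, let $\mu_1$ be the law of $(S_n,S_n')$ and $\mu_0$ the product of its marginals. The squared Hellinger distance $\int(\sqrt{d\mu_1}-\sqrt{d\mu_0})^2$ is at most $I(n)$. By the Cauchy--Schwarz inequality,
\[
\Cov[S_n,S_n']^2\le2I(n)\int x^2y^2\,d(\mu_1+\mu_0)\le4I(n)\|S_n\|_4^4 .
\]
This gives the bound on $I(n)$. Both coefficients are non-increasing, so the bounds extend to small $n$.
\end{proof}

We turn to the construction. Theorem \ref{Thm:class} suggests an even function of $\Delta^{w-1}Z_i$. We choose it periodic, with uniformly small Fourier coefficients. The law of the output then has a convergent cluster expansion. Evenness forces a second long edge in every cluster of large diameter, and this doubles the decay exponent.

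\begin{proof}[Proof of Theorem \ref{Thm:rate}(b)]
Let $p=w-1\ge1$, $Y_i=\Delta^pZ_i$ and $a=D+2p$. Then $\theta=2a-1$, and the covariances of $\{Y_i\}$ are $O(n^{-a})$. Put $\omega(n)=\langle n\rangle^{-2a}$.

For every $\eta>0$ there is an even $2\pi$-periodic function $g$, with values $\pm1$, whose Fourier coefficients satisfy $g_0=0$ and $|g_m|\le\eta$ for all $m$. Indeed, put independent random signs on $N$ equal subintervals of $[0,\pi/2]$, and extend by $g(\pi-y)=-g(y)$ and $g(-y)=g(y)$ almost everywhere. By Hoeffding's inequality, $\max_{|m|\le N^2}|g_m|\le C(\log N/N)^{1/2}$ with positive probability. The bound $|g_m|\le CN/|m|$ covers the larger $m$. We set
\[
X_i=g(Y_i),
\]
with $\eta$ small. The constants $C$ below do not depend on $\eta$.

\medskip\noindent\emph{Step 1. A formula for cumulants.}
For a finitely supported integer sequence $k$, define the integer sequence $k^*$ by $\sum_ik_iY_i=\sum_ik_i^*Z_i$. Let $\cE(k)=\sum_i(k_i^*)^2$, which is at least $\|k^*\|_1$. Since the spectral density is bounded below, there is $\tau>0$ such that the form
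\[
Q(k,k')=\Cov\Big[\sum_ik_iY_i,\sum_ik_i'Y_i\Big]-2\tau\sum_ik_i^*k_i'^*
\]
is positive semidefinite.

Say that two sets of integers are \emph{separated} if their distance exceeds $p$. A set is \emph{connected} if it is not a union of two non-empty separated sets. A \emph{charge} is a non-zero $k$ with connected support, and $|k|$ denotes the size of that support. Since $k$ is recovered from $k^*$ by $p$ successive summations, a charge satisfies
\begin{equation}\label{eq:l1}
\|k\|_1\le C|k|^p\cE(k).
\end{equation}
If two charges have separated supports, then $k^*$ and $k'^*$ have disjoint supports, and $Q(k,k')$ is the covariance itself. With $d$ the distance between the supports of $k$ and $k'$, we then have
\begin{equation}\label{eq:Q}
|Q(k,k')|\le C\|k\|_1\|k'\|_1\,d^{-a},\qquad |Q(k,k')|\le\sum_y|k'_y|\,\phi_k(y),
\end{equation}
where $\phi_k(y)=|\Cov[\sum_ik_i^*Z_i,Y_y]|$. As $\Delta^p\gamma$ is summable, $\sum_y\phi_k(y)\le C\cE(k)$.

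For a charge $k$, let $z(k)=e^{-\tau\cE(k)}\prod_{i:k_i\ne0}g_{k_i}$. For a finite set $S$, write $X^S=\prod_{i\in S}X_i$. If $S$ has connected components $S_1,\ldots,S_m$, Parseval's identity gives the absolutely convergent expansion
\[
\E X^S=\sum_{k^1,\ldots,k^m}\ \prod_{v=1}^mz(k^v)\,\exp\Big(-\frac12\sum_{v,v'}Q_{vv'}\Big).
\]
Here $k^v$ runs over the charges with support $S_v$, and $Q_{vv'}=Q(k^v,k^{v'})$. Let $\cum(S)$ be the joint cumulant of $X^{S_1},\ldots,X^{S_m}$. The tree formula of \citet{BK} (see also \citet{AR}) expresses the connected part of the exponential as a sum over the trees $\cT$ on $\{1,\ldots,m\}$. It gives
\begin{equation}\label{eq:tree}
\cum(S)=\sum_{k^1,\ldots,k^m}\ \prod_vz(k^v)\sum_{\cT}\ \prod_{e\in\cT}(-Q_e)\int\exp\Big(-\frac12\sum_{v,v'}\sigma_{vv'}Q_{vv'}\Big)\,d\pi_{\cT}(\sigma).
\end{equation}
The probability measure $\pi_{\cT}$ depends only on $\cT$. It is carried by positive semidefinite matrices $\sigma$ with entries in $[0,1]$ and unit diagonal. In particular, the exponent in (\ref{eq:tree}) is never positive.

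\medskip\noindent\emph{Step 2. Summing over trees.}
Let $K=2^{2p+1}$ and $\bar z(k)=(2K)^{|k|}e^{\tau\cE(k)/4}|z(k)|$. At most $sp^{s-1}$ connected sets of size $s$ contain $0$. For each such support, $k\mapsto k^*$ is an injection into the integer vectors on at most $(p+1)s$ sites. Together with (\ref{eq:l1}), this gives
\[
\varepsilon:=\sum_{\text{charges }k:\ k_0\ne0}\|k\|_1\,\bar z(k)\,e^{\tau\cE(k)/4}\le\sum_{s\ge1}(C\eta)^s ,
\]
which tends to $0$ with $\eta$. For small $\eta$, the second bound in (\ref{eq:Q}) implies
\begin{equation}\label{eq:child}
\sum_{k'\text{ separated from }k}|Q(k,k')|\,\bar z(k')\,e^{\tau\cE(k')/4}\le C\varepsilon\,\cE(k)\le\tau\cE(k)/4 .
\end{equation}
Give a tree whose vertices are mutually separated charges the \emph{mass} $\prod_k\bar z(k)\prod_e|Q_e|$. The trees rooted at $k$ have total mass at most $\bar z(k)e^{\tau\cE(k)/4}$. This follows by induction on their height, because the sum over the sets of children of the root is at most the exponential of the left side of (\ref{eq:child}). Consequently, the trees which cover a given site have total mass at most $\varepsilon$.

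\medskip\noindent\emph{Step 3. Two long edges.}
We claim that for all sites $i$ and $l$, equal or not,
\begin{equation}\label{eq:two}
\sum_{S\ni i,l}K^{|S|}\,|\cum(S)|\le C\varepsilon\,\omega(i-l).
\end{equation}
Write $d=|i-l|$ and $s=|S|$. If $d\le2ps$, then $K^s\le C\omega(d)(2K)^s$. These sets are covered by (\ref{eq:tree}) and Step 2.

Suppose that $d>2ps$. The diameters of the components of $S$ add up to less than $d/2$. So in any tree on these components, the path from the component of $i$ to that of $l$ contains a \emph{long} edge, that is, an edge whose ends are at distance at least $d/(2s)$. For each pair $(S,\cT)$, choose a long edge $e$ on this path. Removing $e$ splits the vertices into two classes, $B$ and $B^c$.

Replace $k^v$ by $-k^v$ for all $v\in B$. Since $g$ is even, $\prod_vz(k^v)$ does not change. The product over the edges of $\cT$ changes sign. The exponent in (\ref{eq:tree}) stays non-positive and moves by at most $2\sum_f|Q_f|$, where $f$ runs over the pairs with one end in $B$ and the other in $B^c$. Averaging the two terms, we may bound the contribution of $\cT$ by
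\[
\sum_{k^1,\ldots,k^m}\ \prod_v|z(k^v)|\sum_f|Q_f|\prod_{e''\in\cT}|Q_{e''}| .
\]
For each $f$, the graph $\cT'$ obtained from $\cT$ by replacing $e$ with $f$ is again a tree. Choose a long edge $e'$ on its path from $i$ to $l$. Then
\[
|Q_f|\prod_{e''\in\cT}|Q_{e''}|=|Q_e|\,|Q_{e'}|\prod_{e''\in\cT'\setminus\{e'\}}|Q_{e''}| .
\]
The forest $\cT'\setminus\{e'\}$ consists of a tree which covers $i$ and a tree which covers $l$. It arises from at most $s^6$ pairs $(\cT,f)$, because such a pair is determined by the forest and $e,e',f$. By (\ref{eq:l1}) and the first bound in (\ref{eq:Q}),
\[
s^6|Q_e|\,|Q_{e'}|\le Cd^{-2a}s^{6+2a+4p}\Big(\sum_v\cE(k^v)\Big)^4\le Cd^{-2a}\,2^s\prod_ve^{\tau\cE(k^v)/4}.
\]
The extra factors are those built into $\bar z$. By Step 2, these sets contribute at most $Cd^{-2a}\varepsilon^2$. This proves (\ref{eq:two}).

\medskip\noindent\emph{Step 4. Conditional probabilities.}
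We use an induction on the volume, in the manner of \citet{Dobrushin}. Fix signs $x_i=\pm1$. For a finite set $\Lambda$, let
\[
\Xi_\Lambda=2^{|\Lambda|}\,\Prob(X_i=x_i,\ i\in\Lambda)=\sum_{S\subset\Lambda}x^S\,\E X^S .
\]
By the moment-cumulant formula, $\Xi_\Lambda$ is the sum of $\prod_Sx^S\cum(S)$ over all collections of mutually separated non-empty subsets $S$ of $\Lambda$. Let $S^+$ be the set of sites within distance $p$ of $S$. For $i\notin\Lambda$,
\begin{equation}\label{eq:rec}
R(i,\Lambda):=\frac{\Xi_{\Lambda\cup\{i\}}}{\Xi_\Lambda}
=1+\sum_{i\in S\subset\Lambda\cup\{i\}}x^S\,\cum(S)\,\frac{\Xi_{\Lambda\setminus S^+}}{\Xi_\Lambda}.
\end{equation}
The last ratio is a product of factors $R(y,\Lambda_y)^{-1}$, one for each $y\in\Lambda\cap S^+$, with $\Lambda_y$ a proper subset of $\Lambda$. If all these $R(y,\Lambda_y)$ lie in $[1/2,3/2]$, the ratio is at most $K^{|S|}$, and (\ref{eq:two}) gives $|R(i,\Lambda)-1|\le C\varepsilon$. So for small $\eta$, induction on $|\Lambda|$ shows that every $\Xi_\Lambda$ is positive and every $R(i,\Lambda)$ lies in $[1/2,3/2]$. In particular, $X_0$ is not constant.

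The number $R(i,\Lambda)/2$ is the probability that $X_i=x_i$, given that $X_y=x_y$ for $y\in\Lambda$. Put $J(l,l)=0$ and, for $i\ne l$,
\[
J(i,l)=\sup\big|\log R(i,\Lambda\cup\{l\})-\log R(i,\Lambda)\big| .
\]
The supremum is over all signs and all finite $\Lambda$ containing neither $i$ nor $l$. Clearly $J\le\log3$.

Compare (\ref{eq:rec}) for $\Lambda$ and for $\Lambda\cup\{l\}$. By (\ref{eq:two}), the sets with $l\in S^+$ contribute at most $C\varepsilon\omega(i-l)$. Any other set $S$ occurs in both sums, with each factor $R(y,\Lambda_y)$ replaced by $R(y,\Lambda_y\cup\{l\})$. Its two ratios differ by at most $K^{|S|}\sum_{y\in S^+}J(y,l)$. Using (\ref{eq:two}) again, we get
\[
J(i,l)\le C\varepsilon\Big(\omega(i-l)+\sum_y\omega(i-y)J(y,l)\Big).
\]
Now $J$ is bounded, $\omega$ is summable, and $\omega*\omega\le C\omega$. For small $\eta$, iterating the inequality gives
\begin{equation}\label{eq:J}
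J(i,l)\le C\langle i-l\rangle^{-2a}.
\end{equation}

\medskip\noindent\emph{Step 5. Mixing.}
The Kullback--Leibler divergence is at most the $\chi^2$ divergence. Hence the mutual information of $X_i$ and $X_l$, given any finite set of other coordinates, is at most $(e^{J(i,l)}-1)^2\le CJ(i,l)^2$. Apply the chain rule for information to a finite past and to a finite future, and let both grow. By (\ref{eq:J}),
\[
I(n)\le C\sum_{i\le0}\sum_{l\ge n}(l-i)^{-4a}\le Cn^{2-4a}=Cn^{-2\theta}.
\]
The bounds on $\alpha(n)$ and $\beta(n)$ follow. The same telescoping shows that, for cylinders $B$ in the past and $B'$ in the future,
\[
\Big|\log\frac{\Prob(B\cap B')}{\Prob(B)\Prob(B')}\Big|\le\sum_{i\le0}\sum_{l\ge n}J(i,l)\le Cn^{2-2a}.
\]
Since $a>2$, the process is $\psi$-mixing.
\end{proof}

\begin{Rem}
For instantaneous transformations, $w=1$, Theorem \ref{Thm:class} gives $A=D$ or $A=2D$. If $H>3/4$, both are less than $1$, and Proposition \ref{Pro:lower} shows that no non-constant $G(Z_i)$ is strong mixing. Under (\ref{eq:LRD}), this extends Proposition 3(a) of \cite{BT16} from Hermite polynomials to all measurable functions. If $H<3/4$, the lower bounds of Theorem \ref{Thm:rate}(a) hold for $w=1$ as well. The construction in part (b) does not cover $w=1$, because it uses the summability of $\Delta^p\gamma$.
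\end{Rem}

\begin{Rem}
What remains open? Theorem \ref{Thm:rate} gives the exact order of the best $I(n)$, but only the exact exponent of the best $\alpha(n)$. We have not removed the $\epsilon$ in part (a). The proof of Theorem \ref{Thm:class} also uses the differences of $\gamma$ through (\ref{eq:LRD}). We do not know whether a non-constant i.i.d.\ output is still impossible when $\gamma$ is only assumed to be regularly varying.
\end{Rem}

\begin{thebibliography}{14}

\bibitem[Abdesselam and Rivasseau(1995)]{AR}
A.~Abdesselam and V.~Rivasseau.
\newblock Trees, forests and jungles: a botanical garden for cluster expansions.
\newblock In \emph{Constructive Physics}, Lecture Notes in Physics 446, pages 7--36. Springer, 1995.

\bibitem[Bai and Taqqu(2016)]{BT16}
S.~Bai and M.~S. Taqqu.
\newblock Short-range dependent processes subordinated to the {G}aussian may not be strong mixing.
\newblock \emph{Statistics \& Probability Letters}, 110:198--200, 2016.

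\bibitem[Bai and Taqqu(2018)]{BT18}
S.~Bai and M.~S. Taqqu.
\newblock How the instability of ranks under long memory affects large-sample inference.
\newblock \emph{Statistical Science}, 33(1):96--116, 2018.

\bibitem[Bradley(2005)]{Bradley}
R.~C. Bradley.
\newblock Basic properties of strong mixing conditions. {A} survey and some open questions.
\newblock \emph{Probability Surveys}, 2:107--144, 2005.

\bibitem[Breuer and Major(1983)]{BM}
P.~Breuer and P.~Major.
\newblock Central limit theorems for non-linear functionals of {G}aussian fields.
\newblock \emph{Journal of Multivariate Analysis}, 13(3):425--441, 1983.

\bibitem[Brydges and Kennedy(1987)]{BK}
D.~C. Brydges and T.~Kennedy.
\newblock Mayer expansions and the {H}amilton--{J}acobi equation.
\newblock \emph{Journal of Statistical Physics}, 48:19--49, 1987.

\bibitem[Chen and Meka(2020)]{CM}
S.~Chen and R.~Meka.
\newblock Learning polynomials in few relevant dimensions.
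\newblock In \emph{Conference on Learning Theory}, 2020.

\bibitem[Damian et~al.(2024)]{DPLB}
A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna.
\newblock Computational-statistical gaps in {G}aussian single-index models.
\newblock In \emph{Conference on Learning Theory}, 2024.

\bibitem[Davydov(1968)]{Davydov}
Yu.~A. Davydov.
\newblock Convergence of distributions generated by stationary stochastic processes.
\newblock \emph{Theory of Probability and its Applications}, 13:691--696, 1968.

\bibitem[Dobrushin(1996)]{Dobrushin}
R.~L. Dobrushin.
\newblock Estimates of semi-invariants for the {I}sing model at low temperatures.
\newblock In \emph{Topics in Statistical and Theoretical Physics}, pages 59--81. American Mathematical Society, 1996.

\bibitem[Helson and Sarason(1967)]{HS}
H.~Helson and D.~Sarason.
\newblock Past and future.
\newblock \emph{Mathematica Scandinavica}, 21:5--16, 1967.

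\bibitem[Janson(1997)]{Janson}
S.~Janson.
\newblock \emph{Gaussian Hilbert Spaces}.
\newblock Cambridge University Press, 1997.

\bibitem[Nourdin and Nualart(2020)]{NN}
I.~Nourdin and D.~Nualart.
\newblock The functional {B}reuer--{M}ajor theorem.
\newblock \emph{Probability Theory and Related Fields}, 176:203--218, 2020.

\bibitem[Nualart(2006)]{Nualart}
D.~Nualart.
\newblock \emph{The Malliavin Calculus and Related Topics}.
\newblock Springer, second edition, 2006.

\end{thebibliography}

\end{document}
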